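# Beyond Alternating Minimization: The Optimal Gradient Complexity of Federated Learning with Private Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-supervised, unsupervised and personalized federated learning (FL), each of $N$ clients optimizes a private variable together with the shared model. Without private variables, variance reduction lowers the cost of finding an $\epsilon$-stationary point from order $N\epsilon^{-2}$ to order $\sqrt N\epsilon^{-2}$ gradient queries. With them, the general guarantees have remained linear in $N$, because an absent client's variable becomes stale and its best response may be discontinuous. We determine the optimal cost up to absolute constants. For costs that are convex in the private variable, it is $\Theta(N\epsilon^{-1}+N^{3/4}\epsilon^{-2})$. A weak convexity modulus $\nu$ adds $\Theta(N\sqrt\nu\,\epsilon^{-2})$, which covers every smooth problem. The lower bounds hold for all randomized algorithms. The upper bounds are attained by a new method, FedDyad, in which a returning client skips almost all of the server's trajectory by taking proximal steps along a binary tree. In the convex case it also uses the optimal number $\Theta(N+\sqrt N\epsilon^{-2})$ of client contacts. An extension gives $\sqrt N$ variance reduction for difference-of-convex sums with nonsmooth concave parts.

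## I. Introduction

Many FL tasks involve a model $x$ shared by $N$ clients and a variable $y_i$ that belongs to client $i$ alone:

$$
\min_{x\in\mathcal X,\ y_i\in\mathcal Y_i}\ f(x,y)\triangleq\frac1N\sum_{i=1}^N f_i(x,y_i). \tag{1}
$$

Here $\mathcal X$ and the $\mathcal Y_i$ are known closed convex sets. The private variable can hold pseudo-labels, cluster assignments, a matrix factor or a personalized output layer [1]–[3]. These costs are jointly non-convex. They are often convex in $y_i$, but need not be strongly convex in it.

Write $\kappa=L\Delta/\epsilon^2$, where $L$ is the smoothness constant and $\Delta$ bounds the initial gap. When there are no private variables, SPIDER [4] and PAGE [5] use $O(N+\sqrt N\kappa)$ gradient queries. Peng, Tang and Jia [6] recently proved that this is optimal for individually smooth costs.

Less is known about (1). Wang et al. [1] showed that federated ADMM is a client-variance-reduction scheme and developed FedVRA-U for this two-block problem. However, with $m$ clients per round, their conditions force a server stepsize of $O(m/(NL))$. The resulting guarantee is no better than the $O(N\kappa)$ queries of full alternating gradient descent [7]. The analyses of partial personalization in [2], [3] do not improve this count either; their criterion discounts private gradients by $m/N$. Incremental majorization-minimization [8] is also linear in $N$. A $\sqrt N$ dependence is known for EM [9] and for difference-of-convex (DC) sums [10], but under Lipschitz conditions on the eliminated variable's response to $x$. Such conditions already fail for $k$-means.

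This leaves a basic question: how much can variance reduction save when the clients have variables of their own?

### A. Contributions

We answer this question for every level of non-convexity of the private block; see Table I.

1. We propose the Federated Dyadic algorithm, FedDyad. For convex private blocks it uses $O(N\sqrt\kappa+N^{3/4}\kappa)$ gradient queries and $O(N+\sqrt N\kappa)$ client contacts. It needs no bound on data heterogeneity and no continuity of best responses. To our knowledge, this is the first improvement on $N\kappa$ for this class.
2. We prove that both counts are optimal among all randomized algorithms. Convex private variables therefore raise the computational cost by a factor $N^{1/4}$ for large $\kappa$, while the order of the number of contacts stays $\sqrt N\kappa$.
3. We obtain the tight query complexity for every weak convexity modulus $\nu\in[0,L]$. At $\nu=L$, the general setting of [1], linear dependence on $N$ is unavoidable.

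**Table I.** Cost of reaching an $\epsilon$-stationary point, up to constants.

| Result | Private block | Gradient queries | Client contacts |
|---|---|---|---|
| SPIDER, PAGE [4], [5] | none | $N+\sqrt N\kappa$ | $N+\sqrt N\kappa$ |
| Guarantees of [1]–[3], [7] | smooth | $N\kappa$ or more | $N\kappa$ or more |
| **FedDyad** | convex | $N\sqrt\kappa+N^{3/4}\kappa$ | $N+\sqrt N\kappa$ |
| **Lower bound** | convex | $N\sqrt\kappa+N^{3/4}\kappa$ | $N+\sqrt N\kappa$ |
| **FedDyad** | $\nu$-weakly convex | $N\sqrt\kappa+N^{3/4}\kappa+N\kappa\sqrt{\nu/L}$ | $N+\sqrt N\kappa+N\kappa\nu/L$ |
| **Lower bound** | $\nu$-weakly convex | $N\sqrt\kappa+N^{3/4}\kappa+N\kappa\sqrt{\nu/L}$ | $N+\sqrt N\kappa$ |

### B. Notations and assumptions

For $y=(y_1,\dots,y_N)$, let $\|y\|_N^2=\frac1N\sum_i\|y_i\|^2$. Euclidean projection is denoted by $\mathcal P$. A feasible starting point $(x^0,y^0)$ is given.

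**Assumption 1 (Bounded gap and smoothness).** We have $f(x^0,y^0)-\inf f\le\Delta$, and each $\nabla f_i$ is $L$-Lipschitz on $\mathcal X\times\mathcal Y_i$.

**Assumption 2 (Private curvature).** For some $\nu\in[0,L]$, the function $f_i(x,\cdot)+\frac\nu2\|\cdot\|^2$ is convex on $\mathcal Y_i$ for every $i$ and $x\in\mathcal X$.

Assumption 1 implies Assumption 2 with $\nu=L$. As in [1], stationarity is measured by projected gradients. With $\eta=1/(4L)$, put

$$
G_x=\frac{x-\mathcal P_{\mathcal X}(x-\eta\nabla_xf(x,y))}{\eta},\qquad
G_i=\frac{y_i-\mathcal P_{\mathcal Y_i}(y_i-\eta\nabla_yf_i(x,y_i))}{\eta},
$$

$$
G(x,y)=\|G_x\|^2+\frac1N\sum_{i=1}^N\|G_i\|^2 .
$$

The goal is a feasible output with $\mathbb E[G]\le\epsilon^2$. We assume $\kappa\ge1$.

A *query* returns the exact value and gradient of one $f_i$ at a feasible point. A *contact* is the participation of one client in one round. A client may make several queries during a contact, and at most $m\le N$ clients are contacted per round.

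## II. Proposed FedDyad Framework

### A. Algorithmic development

An absent client could catch up by downloading every missed iterate and taking a local step at each. That would cost $N$ queries and $N$ vectors per server step. FedDyad replaces a long stretch of missed steps by one proximal step, with a penalty inversely proportional to the length of the stretch.

Fix a depth $H\ge0$ and an epoch length $M=2^H$. The *level* $\ell(t)$ of an integer $t\ge0$ is the largest $\ell\le H$ such that $2^\ell$ divides $t$. For $t\ge1$, its *parent* is

$$
\pi(t)=t-2^{\ell(t)}.
$$

The *ancestors* of $t$ are $t,\pi(t),\pi(\pi(t)),\dots$, up to and including the first multiple of $M$. We call the iterates $x^{jM}$ *anchors*.

For $0\le\ell\le H$, define

$$
\theta_\ell=\frac14\Big(\frac34\Big)^{H-\ell},\qquad
\delta_\ell=\frac{L\theta_\ell}{2^\ell},\qquad
\gamma_\ell=\frac L{2^\ell}\Big(1+\theta_\ell+2\sum_{j=\ell+1}^H\theta_j\Big).
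$$

Since $\sum_\ell\theta_\ell\le1$, these parameters satisfy

$$
\gamma_\ell\ge\frac LM+\delta_\ell,\qquad
\gamma_\ell+\delta_\ell\le3L,\qquad
\gamma_\ell-\delta_\ell=2(\gamma_{\ell+1}+\delta_{\ell+1})\quad(\ell<H). \tag{2}
$$

**Local update.** A *level-$\ell$ solver* is a deterministic map $(x,\bar y)\mapsto y^+=\mathcal S_{i,\ell}(x,\bar y)\in\mathcal Y_i$ such that

$$
f_i(x,y^+)+\frac{\gamma_\ell}2\|y^+-\bar y\|^2
\le f_i(x,w)+\frac{\gamma_\ell+\delta_\ell}2\|w-\bar y\|^2
\qquad\forall w\in\mathcal Y_i. \tag{3}
$$

An exact proximal step satisfies (3). So does a short run of an accelerated method, as shown in Appendix A.

**Lemma 1.** *Under Assumptions 1 and 2, if $M\nu\le L$, a level-$\ell$ solver can be implemented with $Q_\ell=\lceil4\sqrt{L/\delta_\ell}\,\rceil$ queries.*

For every client, whether or not it is contacted, define

$$
y_i^t=\mathcal S_{i,\ell(t)}\big(x^t,y_i^{\pi(t)}\big)\quad(t\ge1),\qquad
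g_i^t=\nabla_xf_i(x^t,y_i^t). \tag{4}
$$

These quantities are computed only on demand. A client stores its private variable at the last anchor it has processed. When contacted at time $t$, it processes any missed anchors and then the remaining ancestors of $t$, of which there are at most $H-\ell(t)$.

**Global aggregation.** A *poll of size $B$* lasts $\lceil B/m\rceil$ rounds. Each round contacts an independent, uniformly random set of $\min\{m,B\}$ clients. The poll thus makes between $B$ and $2B$ contacts. We use

$$
B_\ell=\big\lceil2^{\ell+1}L/\delta_\ell\big\rceil\quad(\ell<H),\qquad B_H=24N. \tag{5}
$$

Within an epoch, a poll estimates the change of the gradient since the parent. At an anchor, it estimates the difference from stored control variates $\lambda_i$.

> **Algorithm 1: FedDyad**
>
> 1. **Input:** $(x^0,y^0)$, depth $H$ and number of epochs $J$. Set $T=JM$ and draw $\hat t$ uniformly from $\{0,\dots,T-1\}$.
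> 2. **Initial pass:** every client stores and uploads $\lambda_i=g_i^0$. The server stores their average $\lambda$.
> 3. **For** $t=0,\dots,\hat t$:
>    - **Server side:** run a poll of size $B_{\ell(t)}$. Send each contacted client its missed anchors and the points $x^u$ for the ancestors $u$ of $t$.
>    - **Client side:** evaluate (4). Upload $g_i^t-g_i^{\pi(t)}$ if $\ell(t)<H$, and $g_i^t-\lambda_i$ otherwise.
>    - **Server side:** let $\bar g$ be the mean of the uploads. Set $v^t=v^{\pi(t)}+\bar g$ if $\ell(t)<H$, and $v^t=\lambda+\bar g$ otherwise. Set $x^{t+1}=\mathcal P_{\mathcal X}(x^t-\eta v^t)$.
>    - If $\ell(t)=H$, then after the poll each contacted client sets $\lambda_i=g_i^t$. The server updates $\lambda$ using one upload from each distinct client.
> 4. **Final pass:** every client computes $y_i^{\hat t}$. **Output** $(x^{\hat t+1},y^{\hat t})$.

Each of the two passes visits all clients in $\lceil N/m\rceil$ rounds. All other rounds use uniform sampling.

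### B. Skipping the trajectory preserves descent

Recursion (4) repeatedly discards the private variables on which recent server steps were based. The next lemma shows that the descent from those steps is nevertheless retained. Define

$$
D_t=f(x^{t+1},y^t)-f(x^t,y^t),\qquad
R(x,y)=f(x,y)-\inf_w\Big\{f(x,w)+\frac{3L}2\|w-y\|_N^2\Big\},
$$

where $w$ ranges over $\prod_i\mathcal Y_i$. The quantity $R\ge0$ is the improvement available in the private variables.

**Lemma 2.** *For any $x^0,\dots,x^T\in\mathcal X$ with $T=JM$, and any solvers satisfying (3),*

$$
f(x^T,y^T)+\frac12\sum_{u=1}^T\delta_{\ell(u)}\|y^u-y^{\pi(u)}\|_N^2+\sum_{t=0}^{T-1}R(x^{t+1},y^t)
\le f(x^0,y^0)+\sum_{t=0}^{T-1}D_t. \tag{6}
$$

The proof is in Appendix B. The first sum in (6) controls the movement of the private variables on all time scales at once. This movement is what enters the sampling variance, so (6) takes the place of a Lipschitz assumption on best responses.

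### C. Convergence analysis

The following theorem is proved in Appendix C. We read $L/0$ as $+\infty$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $M$ be the largest power of two not exceeding $\min\{\sqrt N,\kappa,L/\nu\}$, and let $J=\lceil19\kappa/M\rceil$. With the solvers of Lemma 1, FedDyad attains $\mathbb E[G]\le\epsilon^2$. Every run uses*

$$
O\Big(N\sqrt\kappa+N^{3/4}\kappa+N\kappa\sqrt{\nu/L}\Big)
$$

*queries. With $\mathsf C=N+\sqrt N\kappa+N\kappa\nu/L$, it uses $O(\mathsf C)$ contacts and $O(\kappa+\mathsf C/m)$ rounds. Uploads and downloads total $O(\mathsf C)$ vectors of the dimension of $x$, plus $O(N\log N)$ in the final pass.*

**Remark 1 (On the exponent $3/4$).** An epoch makes $M$ server steps with $O(N+M^2)$ contacts. On average each contact costs $O(\sqrt M)$ queries. The cost per step is therefore of order $(N+M^2)/\sqrt M$, which is smallest at $M\asymp\sqrt N$.

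### D. Optimality of FedDyad

For the lower bound, an algorithm may choose each client and query point using private randomness and all previous answers from all clients. A contact is then a run of consecutive queries to one client. This includes federated protocols, since the clients of a round can be processed one after another.

**Theorem 2.** *There are absolute constants $c,C_1>0$ with the following property. Let $N\ge1$, $\nu\in[0,L]$ and $\kappa\ge C_1$. Suppose a randomized algorithm makes at most $K$ queries and attains $\mathbb E[G]\le\epsilon^2$ on every instance, of any dimension, that satisfies Assumptions 1 and 2. Then*

$$
K\ge c\Big(N\sqrt\kappa+N^{3/4}\kappa+N\kappa\sqrt{\nu/L}\Big).
$$

*If $N\ge1024$, its worst-case number of contacts is at least $c(N+\sqrt N\kappa)$, however large $K$ is.*

The proof is in Appendix D. The main instance has about $\kappa/\sqrt N$ stages. To pass a stage, the shared model must align with the sum of $N$ hidden orthogonal directions. Each client learns its direction only after traversing a private convex chain of length about $N^{1/4}$. A stage therefore costs $\Omega(N)$ contacts and $\Omega(N^{5/4})$ queries.

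## III. Connections to Existing Algorithms and Lower Bounds

- **FedVRA-U and PALM.** At depth $H=0$, FedDyad is an alternating proximal method with stored client gradients, and its $O(N\kappa)$ cost is that of [7]. The $\lambda_i$ are SAGA variables [11]. They play the role that [1] identified for the ADMM multipliers.
- **Recursive variance reduction.** The estimator builds on SARAH [12] and SPIDER [4]. Nested reference points appear in [13], and binary-tree estimators in [14]. The new step is to define the private variables along the same tree and to prove (6). The inequality used to merge two steps is the classical one behind the semigroup property of Moreau envelopes.
- **Hard instances.** Gated chains come from [15], and convex chains inside a non-convex chain appear in the minimax bound of [16]. Random frames with small flat regions are used in [17]. Spreading a gate direction over all components follows the idea of [6]. Here each share of that direction lies behind a private convex chain, and the flat regions must preserve convexity in $y_i$.
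- **Another occurrence of $N^{3/4}$.** This exponent also arises for one-block sums whose average is nearly convex [18]. Our average can be fully non-convex in $x$, where the one-block complexity has the factor $\sqrt N$.

## IV. Extension to Nonsmooth Private Variables

Lemma 2 uses neither smoothness nor convexity in $y_i$. When the private subproblems can be solved exactly, both requirements can be dropped. The two results below are proved in Appendix E.

**Theorem 3.** *Let the $\mathcal Y_i$ be arbitrary subsets of Euclidean spaces, and let the initial gap be at most $\Delta$. Suppose each $f_i$ is differentiable in $x$ and $\nabla_xf_i$ is $L$-Lipschitz in $(x,y_i)$. Suppose clients can minimize $f_i(x,\cdot)+\frac\gamma2\|\cdot-\bar y\|^2$ over $\mathcal Y_i$ for every $\gamma>0$. Then FedDyad attains*

$$
\mathbb E\big[\|G_x\|^2+8LR\big]\le\epsilon^2
$$

*with $O(N+\sqrt N\kappa)$ such minimizations and evaluations of $\nabla_xf_i$.*

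**Corollary 1.** *Consider minimizing $\frac1N\sum_i(p_i(x)-h_i(x))$ over $\mathbb R^d$, with initial gap at most $\Delta$. Let each $p_i$ be $L$-smooth and each $h_i$ be finite and convex. Given one subgradient of each $h_i$ at $x^0$, a total of $O(N+\sqrt N\kappa)$ gradients of the $p_i$ and proximal steps of the $h_i$ produce a point $x$ for which there exist $x_i$ and $s_i\in\partial h_i(x_i)$ with*

$$
\mathbb E\Big[\Big\|\frac1N\sum_i(\nabla p_i(x)-s_i)\Big\|^2+\frac{L^2}N\sum_i\|x_i-x\|^2\Big]\le2\epsilon^2.
$$

DCA-PAGE [10] has the same count when the $h_i$ are smooth in mean square. Corollary 1 removes that assumption, using proximal steps and allowing subgradients at nearby points.

## V. Conclusion

The query complexity of smooth FL with private variables is $\Theta(N\sqrt\kappa+N^{3/4}\kappa+N\kappa\sqrt{\nu/L})$. For convex private blocks, one algorithm attains both this bound and the optimal number of client contacts. Our results concern exact gradients and equal client weights, and the hard instances are constrained and high-dimensional. We do not determine the dependence on gradient noise or the optimal communication when $\nu>0$.

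## Appendix A: Proof of Lemma 1

Let $\phi=f_i(x,\cdot)+\frac{\gamma_\ell}2\|\cdot-\bar y\|^2$. By (2) and $M\nu\le L$, it is convex and $4L$-smooth on $\mathcal Y_i$. We use the standard accelerated scheme with feasible iterates (see [19]). Start from $u_0=z_0=\bar y$. With $\alpha_k=2/(k+1)$, set

$$
p_k=(1-\alpha_k)z_{k-1}+\alpha_ku_{k-1},\quad
u_k=\mathcal P_{\mathcal Y_i}\Big(u_{k-1}-\frac k{8L}\nabla\phi(p_k)\Big),\quad
z_k=(1-\alpha_k)z_{k-1}+\alpha_ku_k.
$$

Fix $w\in\mathcal Y_i$. Smoothness, convexity and the optimality condition for $u_k$ give

$$
\begin{aligned}
\phi(z_k)&\le(1-\alpha_k)\phi(z_{k-1})+\alpha_k\Big[\phi(p_k)+\langle\nabla\phi(p_k),u_k-p_k\rangle+\frac{4L}k\|u_k-u_{k-1}\|^2\Big]\\
&\le(1-\alpha_k)\phi(z_{k-1})+\alpha_k\Big[\phi(w)+\frac{4L}k\big(\|w-u_{k-1}\|^2-\|w-u_k\|^2\big)\Big].
\end{aligned}
$$

Subtract $\phi(w)$, multiply by $k(k+1)$ and sum over $k\le Q$. This yields

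$$
\phi(z_Q)\le\phi(w)+\frac{8L}{Q(Q+1)}\|w-\bar y\|^2.
$$

For $Q=Q_\ell$ the coefficient is at most $\delta_\ell/2$, which is (3). ∎

## Appendix B: Proof of Lemma 2

Let $\mathcal S_\ell$ apply the solvers of all clients. Averaging (3) gives the same inequality for $f$ and $\|\cdot\|_N$. Put

$$
d_t=D_t-R(x^{t+1},y^t),\qquad E_u=\tfrac12\delta_{\ell(u)}\|y^u-y^{\pi(u)}\|_N^2.
$$

We prove the following by induction on $\ell\le H$. If $2^\ell$ divides $a$, $b=a+2^\ell\le T$ and $\hat y=\mathcal S_\ell(x^b,y^a)$, then

$$
f(x^b,\hat y)+\frac{\gamma_\ell}2\|\hat y-y^a\|_N^2+\sum_{a<u<b}E_u
\le f(x^a,y^a)+\sum_{t=a}^{b-1}d_t. \tag{7}
$$

For $\ell=0$, take the infimum over $w$ in (3) and use $\gamma_0+\delta_0\le3L$. The left side of (7) is then at most $f(x^{a+1},y^a)-R(x^{a+1},y^a)$, which equals the right side.

Now take an interval $(a,b]$ at level $\ell+1$, with midpoint $c=a+2^\ell$. The midpoint has level $\ell$ and parent $a$, so $y^c=\mathcal S_\ell(x^c,y^a)$. Let

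$$
\tilde y=\mathcal S_\ell(x^b,y^c),\qquad A=\|y^c-y^a\|_N^2+\|\tilde y-y^c\|_N^2.
$$

Adding (7) for the two halves cancels $f(x^c,y^c)$ and gives

$$
f(x^b,\tilde y)+\frac{\gamma_\ell}2A+\sum_{a<u<b,\ u\ne c}E_u\le f(x^a,y^a)+\sum_{t=a}^{b-1}d_t. \tag{8}
$$

Apply (3) to $\hat y=\mathcal S_{\ell+1}(x^b,y^a)$ with $w=\tilde y$. Since $\|\tilde y-y^a\|_N^2\le2A$, the last relation in (2) gives

$$
f(x^b,\hat y)+\frac{\gamma_{\ell+1}}2\|\hat y-y^a\|_N^2
\le f(x^b,\tilde y)+\frac{\gamma_\ell-\delta_\ell}2A
\le f(x^b,\tilde y)+\frac{\gamma_\ell}2A-E_c.
$$

Together with (8), this proves (7) at level $\ell+1$.

At level $H$ we have $\hat y=y^b$ and $\gamma_H\ge\delta_H$. Summing (7) over the $J$ epochs proves (6). ∎

## Appendix C: Proof of Theorem 1

### A. Preliminary

For the analysis, run the loop through $t=T-1$, independently of $\hat t$. Define

$$
e^t=v^t-\nabla_xf(x^t,y^t),\qquad
Z_u=\mathbb E\big[\|x^u-x^{\pi(u)}\|^2+\|y^u-y^{\pi(u)}\|_N^2\big],
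$$

$$
\Sigma_x=\sum_{t<T}\mathbb E\|x^{t+1}-x^t\|^2,\qquad
\Sigma_y=\sum_{u=1}^T\delta_{\ell(u)}\mathbb E\|y^u-y^{\pi(u)}\|_N^2,
$$

$$
\Sigma_e=\sum_{t<T}\mathbb E\|e^t\|^2,\qquad
\Sigma_R=\sum_{t<T}\mathbb E\,R(x^{t+1},y^t).
$$

For fixed vectors $r=(r_i)$, the mean over a poll of size $B$ is unbiased for $\frac1N\sum_ir_i$ and has variance at most $\|r\|_N^2/B$. By (4), $x^t$ and every $y_i^t$ are determined before poll $t$ is drawn.

### B. A technical lemma and its proof

**Lemma 3.** *If $M^2\le N$, then $\Sigma_e\le\frac L2(L\Sigma_x+\Sigma_y)$.*

**Proof.** Let $\xi^u$ be the sampling error of poll $u$. These errors are martingale differences, and $e^t$ is their sum over the ancestors of $t$. An index $u$ is an ancestor of $t$ exactly when $u\le t<u+2^{\ell(u)}$. Hence

$$
\Sigma_e=\sum_{u=0}^{T-1}2^{\ell(u)}\mathbb E\|\xi^u\|^2. \tag{9}
$$

If $\ell(u)=\ell<H$, smoothness and (5) give

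$$
2^\ell\mathbb E\|\xi^u\|^2\le\frac{2^\ell L^2}{B_\ell}Z_u\le\frac L2\delta_\ell Z_u.
$$

For the anchors, let $W_j=\frac1N\sum_i\mathbb E\|g_i^{jM}-\lambda_i\|^2$, with $\lambda_i$ taken just before poll $jM$. The initial pass gives $W_0=0$. A poll of size $24N$ misses a given client with probability at most $e^{-24}$. Therefore

$$
W_{j+1}\le2e^{-24}W_j+2L^2Z_{(j+1)M},
\qquad\text{so}\qquad
\sum_{j<J}W_j\le3L^2\sum_{j=1}^JZ_{jM}.
$$

The anchors thus contribute to (9) at most

$$
\frac M{24N}\sum_{j<J}W_j\le\frac{L^2}{8M}\sum_{j=1}^JZ_{jM}=\frac L2\delta_H\sum_{j=1}^JZ_{jM}.
$$

We conclude that $\Sigma_e\le\frac L2\sum_{u=1}^T\delta_{\ell(u)}Z_u$. The private part of this sum is $\Sigma_y$. For the shared part, the intervals $(\pi(u),u]$ at a fixed level $\ell$ are disjoint and have length $2^\ell$. By Cauchy–Schwarz,

$$
\sum_{u:\,\ell(u)=\ell}\delta_\ell\,\mathbb E\|x^u-x^{\pi(u)}\|^2\le2^\ell\delta_\ell\Sigma_x=L\theta_\ell\Sigma_x.
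$$

Summing over $\ell$ proves the lemma. ∎

### C. Main proof of Theorem 1

**Accuracy.** Write $r^t=x^{t+1}-x^t$. The projection step gives $\langle v^t,r^t\rangle\le-4L\|r^t\|^2$. Thus

$$
D_t\le\langle v^t-e^t,r^t\rangle+\frac L2\|r^t\|^2\le-3L\|r^t\|^2+\frac{\|e^t\|^2}{2L}.
$$

Lemma 2 gives $3L\Sigma_x+\frac12\Sigma_y+\Sigma_R\le\Delta+\Sigma_e/(2L)$. By Lemma 3,

$$
\frac{11}4L\Sigma_x+\frac14\Sigma_y+\Sigma_R\le\Delta. \tag{10}
$$

Nonexpansiveness of the projection gives $\|G_x(x^{t+1},y^t)\|\le5L\|r^t\|+\|e^t\|$. Using Lemma 3 and (10), the output satisfies

$$
\mathbb E\big[\|G_x\|^2+8LR\big]
\le\frac{50L^2\Sigma_x+2\Sigma_e+8L\Sigma_R}T
\le\frac{51L^2\Sigma_x+L\Sigma_y+8L\Sigma_R}T
\le\frac{19L\Delta}T\le\epsilon^2. \tag{11}
$$

Finally, take $w_i=y_i-\eta G_i$ in the definition of $R$. Smoothness and the projection inequality give

$$
f_i(x,w_i)+\frac{3L}2\|w_i-y_i\|^2\le f_i(x,y_i)-2L\|w_i-y_i\|^2.
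$$

Hence $8LR\ge\frac1N\sum_i\|G_i\|^2$, and $\mathbb E[G]\le\epsilon^2$.

**Cost.** Put $k=H-\ell$. Then

$$
Q_\ell=\big\lceil8\sqrt{M(2/3)^k}\,\big\rceil,\qquad
B_\ell=\lceil8M^23^{-k}\rceil\le9M^23^{-k}\quad(k\ge1).
$$

In particular, $\sum_\ell Q_\ell=O(\sqrt M)$.

Each client processes each anchor at most once. Together with the anchor polls, this costs $O(N)$ contacts, vectors and solver calls per epoch, and $O(N\sqrt M)$ queries.

For $k\ge1$, an epoch has $2^{k-1}$ polls at level $H-k$. Apart from missed anchors, a contact in such a poll needs at most $k+2$ vectors, $k$ solver calls at distinct levels and two further gradients. It therefore uses $O(\sqrt M)$ queries. Moreover,

$$
\sum_{k\ge1}2^{k-1}\cdot18M^23^{-k}(k+2)=O(M^2)=O(N).
$$

So each epoch accounts for $O(N)$ contacts, vectors and solver calls, $O(N\sqrt M)$ queries, and $O(M+N/m)$ rounds. The two passes add $2N$ contacts, $O(N\sqrt M)$ queries and $O(N(H+1))$ vectors. The stated bounds follow from

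$$
J\le\frac{20\kappa}M,\qquad \frac1M\le2\max\Big\{\frac1{\sqrt N},\frac1\kappa,\frac\nu L\Big\}.\qquad∎
$$

## Appendix D: Proof of Theorem 2

### A. Preliminary

Fix integers $n,S\ge1$ and put $\mu=1/(27n^2)$. The variables have $S$ blocks, $x=(x_s)$ and $y_i=(y_{i,s})$. Every block lies in the unit ball of $\mathbb R^d$, and the starting point is zero.

Let $V_{i,s}\in\mathbb R^{d\times3n}$ and $U_s=(u_{1,s},\dots,u_{N,s})\in\mathbb R^{d\times N}$ be frames, that is, matrices with orthonormal columns. Let $b^{\rm in},b^{\rm out}\in\mathbb R^{3n}$ be the indicators of the first and last $n$ coordinates, normalized to unit length. Define

$$
w_{i,s}=V_{i,s}^\top y_{i,s},\qquad z_{i,s}=\langle b^{\rm out},w_{i,s}\rangle,\qquad a_{i,s}=\langle u_{i,s},x_s\rangle,
$$

$$
\bar u_s=N^{-1/2}\sum_iu_{i,s},\qquad \bar a_s=\langle\bar u_s,x_s\rangle.
$$

We use three auxiliary functions, with a small parameter $\tau>0$.

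- The *gate* $\Psi:\mathbb R\to[0,1]$ is a fixed smooth nondecreasing function. It equals $0$ on $(-\infty,1/16]$ and $1$ on $[1/8,\infty)$.
- The *link* is $q_\tau(t)=\frac12(|t|-2\tau)_+^2$.
- For the *coupling*, fix a smooth compactly supported $\chi$ with $\chi(t)=t$ on $[-1,1]$. Define $\omega$ by $\omega''=\|\chi\|_\infty|\chi''|$ and $\omega(0)=\omega'(0)=0$. With $\sigma=\sqrt n\,\tau$, put
$$
\zeta_\tau(z,a)=-za+\sigma^2\big[\chi(z/\sigma)\chi(a/\sigma)+\omega(z/\sigma)\big].
$$

The coupling and its gradient vanish on $[-\sigma,\sigma]^2$. Its Hessian is bounded by an absolute constant, and its gradient differs from that of $-za$ by $O(\sigma)$. It is convex in $z$, because

$$
\partial_z^2\zeta_\tau=\chi''(z/\sigma)\chi(a/\sigma)+\omega''(z/\sigma)\ge0.
$$

The local costs are

$$
f_i=\sum_{s=1}^S\Big[\frac\mu2\|y_{i,s}\|^2+\sum_{k=1}^{3n-1}q_\tau(w_{i,s,k}-w_{i,s,k+1})
-\mu\psi_{i,s}\big(1+\langle b^{\rm in},w_{i,s}\rangle\big)+\rho\,\zeta_\tau(z_{i,s},a_{i,s})\Big], \tag{12}
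$$

where $\psi_{i,1}=1$. There are two families.

- **Shared gates:** $\psi_{i,s}=\Psi(\bar a_{s-1})$ for $s\ge2$, $n=\lceil N^{1/4}\rceil$, and $\rho=c_1\mu\sqrt N\le1$ with $c_1=10^{-4}$.
- **Private gates:** $\psi_{i,s}=\Psi(z_{i,s-1})$ for $s\ge2$, $n$ is arbitrary, and $\rho=0$.

The sum of the links is convex and $4$-smooth. The couplings act on disjoint blocks. The gate terms of $f_i$ depend on mutually orthonormal linear functionals, each bounded by one, so their sum has Hessian norm $O(\mu)$. Hence there is an absolute constant $L_0$ such that, on the feasible set:

- each $f_i$ is $L_0$-smooth, and each block of its gradient has norm at most $L_0$;
- with shared gates, or with $S=1$, each $f_i$ is convex in $y_i$;
- with private gates, Assumption 2 holds with modulus $L_0\mu$.

As $\tau\to0$, the costs and their gradients converge uniformly to those with $q_0(t)=t^2/2$ and $\zeta_0(z,a)=-za$. The convergence is uniform in $d$ and in the frames. At $\tau=0$, the bound $\frac1N\sum_i|a_{i,s}|\le N^{-1/2}$ gives $f\ge-3\mu S$. Since $f(0)\le0$, the initial gap is at most $4\mu S$ for small $\tau$.

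We choose $\tau$, depending only on $N,n,S$, small enough for this bound and for Lemma 4 below. We also require $\sqrt N\tau\le1/32$ and $\sigma\le1/16$. Until the final rescaling, $G$ uses $\eta=1/(4L_0)$.

### B. Technical lemmas and their proofs

**Lemma 4.** *There is an absolute $c_0>0$ such that the following holds in both families for small $\tau$. If a feasible point has $|z_{i,S}|\le1/16$ for at least $N/2$ clients, then $G\ge c_0^2\mu^2$.*

**Proof.** We show that $\sqrt G\ge c_1\mu/20$ at $\tau=0$. Nonexpansiveness of projections then gives the lemma with $c_0=c_1/40$.

Let $u,u'$ lie in a unit ball and let $\|g\|\le L_0$. Put $u^+=\mathcal P(u-\eta g)$ and $\Gamma=(u-u^+)/\eta$. The projection inequality gives

$$
\langle g,u-u'\rangle\le\langle\Gamma,u^+-u'\rangle+\eta\langle g,\Gamma\rangle\le3\|\Gamma\|. \tag{13}
$$

Let $\Lambda$ be the Laplacian of the path on $3n$ vertices. A block with $\psi_{i,s}=1$ contains the quadratic

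$$
\varphi(y)=\frac\mu2\|y\|^2+\frac12w^\top\Lambda w-\mu\langle b^{\rm in},w\rangle,\qquad w=V^\top y.
$$

Its unconstrained minimizer $y^\star=V\mu(\Lambda+\mu I)^{-1}b^{\rm in}$ lies in the unit ball. The kernel of $\Lambda$ consists of the constant vectors, and its smallest positive eigenvalue is $4\sin^2(\pi/(6n))\ge4/(9n^2)$. Therefore

$$
z^\star\triangleq\langle b^{\rm out},V^\top y^\star\rangle\ge\frac13-\frac{9\mu n^2}4=\frac14.
$$

For $z=\langle b^{\rm out},V^\top y\rangle$, strong convexity gives

$$
\langle\nabla\varphi(y),y-y^\star\rangle\ge\mu(z-z^\star)^2. \tag{14}
$$

*Private gates.* Take a client with $|z_{i,S}|\le1/16$, and let $s$ be its first stage with $z_{i,s}<1/8$. Then $\psi_{i,s}=1$. The gradient in $y_{i,s}$ is $\nabla\varphi-\alpha V_{i,s}b^{\rm out}$, where $\alpha\ge0$ comes from the next gate. By (13) and (14),

$$
3\|G_i\|\ge\mu(z_{i,s}-z^\star)^2+\alpha(z^\star-z_{i,s})\ge\mu/64.
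$$

This holds for half of the clients, which suffices.

*Shared gates.* We may assume $\sqrt G\le c_1\mu$. Let $s$ be the first stage with $\bar a_s<1/8$, or $s=S$ if there is none. Then $\psi_{i,s}=1$ for every $i$, and the gradient in $y_{i,s}$ is $\nabla\varphi-\rho a_{i,s}V_{i,s}b^{\rm out}$. By (13) and (14),

$$
\mu(z_{i,s}-z^\star)^2\le3\|G_i\|+2\rho|a_{i,s}|.
$$

Averaging over the clients gives

$$
\frac1N\sum_i(z_{i,s}-z^\star)^2\le5c_1<\frac1{1024}. \tag{15}
$$

If $s=S$, the hypothesis makes the left side at least $\frac12(3/16)^2$, a contradiction. So $s<S$ and $\bar a_s<1/8$.

The gradient of $f$ in $x_s$ is

$$
g=-(c_1\mu z^\star+\alpha)\bar u_s-r,\qquad r=\frac\rho N\sum_i(z_{i,s}-z^\star)u_{i,s},
$$

where again $\alpha\ge0$ comes from the next gate. By (15), $\|r\|\le c_1\mu/32$. Applying (13) with $u'=\bar u_s$ gives

$$
3\|G_x\|\ge\langle g,x_s-\bar u_s\rangle\ge c_1\mu\Big(\frac14\cdot\frac78-\frac2{32}\Big)=\frac{5c_1\mu}{32}.
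$$

Thus $\|G_x\|\ge c_1\mu/20$. ∎

**Lemma 5.** *Let $k_0=\lfloor N/1024\rfloor+1$. Consider an algorithm that makes at most $K$ queries and satisfies the relevant condition below.*

- *For shared gates, $K<Snk_0$, or it always makes fewer than $S(k_0-1)$ contacts.*
- *For private gates, $K\le SnN/2$, or it always makes at most $N/2$ contacts.*

*For sufficiently large $d$, there are frames for which its output has $\mathbb E[G]\ge c_0^2\mu^2/2$.*

**Proof.** Fix the algorithm's random seed, and draw the frames independently and uniformly. We first describe a rule for revealing their columns.

Each client has a current stage, initially $1$. Each chain $(i,s)$ has a counter, initially $0$. A query to client $i$ increases the counter of its current chain by one, unless that chain is finished. When the counter becomes $k$, reveal the first $n+k$ columns of $V_{i,s}$. When it becomes $n$, call the chain *finished*, and reveal all of $V_{i,s}$ and $u_{i,s}$.

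With private gates, a client advances to its next stage when its chain finishes. With shared gates, all clients advance once $k_0$ chains of the current stage have finished. At that moment all remaining columns of that stage are revealed.

Call a query or output *good* if every column that was hidden before it was chosen has inner product at most $\tau$, in absolute value, with the corresponding block. Consider a good query to client $i$ at current stage $s$. Its answer depends only on the columns revealed by the end of that query, for the following reasons.

- The terms of earlier stages involve only revealed columns. The same is true at stage $s$ if chain $(i,s)$ is finished.
- Suppose its counter is $k<n$ before the query. Links between two indices greater than $n+k$ have zero value and gradient. So does the coupling, since $|z_{i,s}|,|a_{i,s}|\le\sigma$. The remaining terms use only earlier stages and the first $n+k+1$ columns of $V_{i,s}$.
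- The next gate has zero value and gradient. For private gates this follows from $|z_{i,s}|\le1/16$. For shared gates it follows from
$$
\bar a_s\le\sqrt{(k_0-1)/N}+\sqrt N\tau\le1/16.
$$
All later gates, links and couplings also vanish with their gradients. Only the known terms $\frac\mu2\|y_{i,s'}\|^2$ remain at stages $s'>s$.

Define a surrogate oracle that always omits the vanishing terms just listed, and run the algorithm with it for at most $K$ queries. In this run, the next query and the indices revealed next are functions of the previously revealed columns. By induction, conditionally on the past, the hidden columns of each frame remain uniformly distributed in the orthogonal complement of its revealed columns.

In particular, each hidden column is uniform on the unit sphere of a subspace of dimension at least $d-N-3n$. By Markov's inequality applied to the squared inner product, it violates goodness with probability at most $[\tau^2(d-N-3n)]^{-1}$. There are at most $K+1$ points and $NS(3n+1)$ columns. For large $d$, all queries and the output are therefore good with probability at least $1/2$. On this event the surrogate run and the true run coincide.

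With shared gates, completing a stage takes at least $nk_0$ queries and at least $k_0-1$ changes of client. The budget therefore leaves stage $S$ incomplete, so at most $k_0-1\le N/2$ of its chains finish. With private gates, a client needs $Sn$ queries to finish its last chain, so again at most $N/2$ clients do so.

In both cases a good output has $|z_{i,S}|\le\sigma\le1/16$ for at least $N/2$ clients. Lemma 4 gives $G\ge c_0^2\mu^2$. Averaging over the seed and the frames, and then fixing suitable frames, proves the lemma. ∎

### C. Main proof of Theorem 2

Replace $f_i$ by $\frac{Lr^2}{L_0}f_i(x/r,y_i/r)$, and replace the unit balls by balls of radius

$$
r=\frac{2L_0\epsilon}{c_0\mu L}.
$$

The new costs are $L$-smooth. With private gates their weak convexity modulus is at most $L\mu$. The measure $G$ is multiplied by $(Lr/L_0)^2$, so Lemma 5 gives $\mathbb E[G]\ge2\epsilon^2$. The initial gap is at most

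$$
\frac{4\mu SLr^2}{L_0}=\frac{C_1Sn^2\epsilon^2}L,\qquad C_1=\frac{432L_0}{c_0^2}.
$$

Put $\kappa'=\kappa/C_1\ge1$. Assumption 1 holds whenever $Sn^2\le\kappa'$. We make three choices.

1. Use private gates with $S=1$ and $n=\lfloor\sqrt{\kappa'}\rfloor$. The private block is convex. Lemma 5 requires $\Omega(N\sqrt\kappa)$ queries and more than $N/2$ contacts.

2. Use shared gates with $n=\lceil N^{1/4}\rceil$ and $S=\lfloor\kappa'/n^2\rfloor$. The private block is convex. If $S\ge1$, Lemma 5 requires $Snk_0=\Omega(N^{3/4}\kappa)$ queries. For $N\ge1024$, it also requires $S(k_0-1)=\Omega(\sqrt N\kappa)$ contacts. If $S=0$, then $\kappa=O(\sqrt N)$, and both bounds follow from the first choice.

3. If $\nu>0$, use private gates with $n=\lceil\sqrt{L/\nu}\,\rceil$ and $S=\lfloor\kappa'/n^2\rfloor$. Then $L\mu\le\nu$. If $S\ge1$, Lemma 5 requires $SnN/2=\Omega(N\kappa\sqrt{\nu/L})$ queries. If $S=0$, then $\kappa=O(L/\nu)$, and the first choice gives this bound.

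The largest of these bounds is at least a constant times their sum. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Use exact minimizers, with a deterministic choice among ties, as the solvers. They satisfy (3). Let $M$ be the largest power of two not exceeding $\min\{\sqrt N,\kappa\}$, and let $J=\lceil19\kappa/M\rceil$.

Lemmas 2 and 3 and inequality (11) use only (3), the gap bound and Lipschitz continuity of $\nabla_xf_i$. This gives the stated accuracy. The count in Appendix C gives $O(NJ)=O(N+\sqrt N\kappa)$ solver calls and gradients before the final pass.

That pass could need $H$ solver calls per client, so we shorten it. At time $t$, replace $y^t$ by its definition as the chain (4) through the stored ancestors of $t$. In other words, the procedure returns $x^{\hat t+1}$ and this list of at most $H+1$ points, which determines $y^{\hat t}$. The count in Theorem 3 refers to this output. Evaluating all the $y_i^{\hat t}$ explicitly adds a one-time $O(N\log N)$ solver calls. Corollary 1 needs only the shared point. ∎

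**Corollary 1.** Let $h_i^*$ be the convex conjugate, and set

$$
f_i(x,y_i)=p_i(x)+h_i^*(Ly_i)-L\langle x,y_i\rangle,\qquad
\mathcal Y_i=\{y_i:Ly_i\in\operatorname{dom}h_i^*\}.
$$

Choose $Ly_i^0\in\partial h_i(x^0)$. By the Fenchel equality, the initial gap equals that of the DC objective. The map $\nabla_xf_i$ is $2L$-Lipschitz. By Moreau's identity, each private subproblem takes one proximal step of $h_i$.

Apply Theorem 3 with constant $2L$, and let $(x,y)$ be its output. Let $\hat y_i$ minimize $f_i(x,\cdot)+3L\|\cdot-y_i\|^2$. Strong convexity gives $R\ge3L\|\hat y-y\|_N^2$, and hence

$$
\mathbb E\big[\|G_x\|^2+48L^2\|\hat y-y\|_N^2\big]\le\epsilon^2.
$$

The optimality condition for $\hat y_i$ says that $s_i=L\hat y_i$ belongs to $\partial h_i(x_i)$, where $x_i=x-6(\hat y_i-y_i)$. Also, $G_x=\frac1N\sum_i(\nabla p_i(x)-Ly_i)$. The expression in the corollary is therefore at most $2\|G_x\|^2+38L^2\|\hat y-y\|_N^2$, whose expectation is at most $2\epsilon^2$. ∎
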